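# Unbiased risk estimation and exact minimax adaptation for nonlinear estimators of high dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stein's unbiased risk estimate (SURE) is a successful criterion for banding a large covariance matrix, but its derivation relies on linearity. For $n\ge3$ Gaussian observations in any dimension $p$, we determine which functions of the sample covariance matrix, with finite Frobenius risk, have a SURE. They are the solutions of an explicit system of differential equations, which is a restriction exactly when $p\ge n$. Entrywise rules such as thresholding always qualify, and their SURE obeys error bounds with dimension-free constants. As an application, for $p\ge n$ and unit variances, we find the exact asymptotic minimax Frobenius risk over the two standard classes of bandable matrices. A single estimator, tuned by a slightly penalized SURE, attains both constants without knowing the class parameters. It also selects a true bandwidth of at most $n^{1/3}$ consistently, provided that the eigenvalues are bounded above and the outermost nonzero diagonal has mean square of larger order than $1/n$.

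**Key words and phrases:** Bandwidth selection, Exact minimax constant, Large covariance matrix, Singular Wishart distribution, Stein's unbiased risk estimation.

## 1. Introduction

Stein (1981) showed that the quadratic risk of any weakly differentiable estimator of a normal mean, subject to integrability, has an unbiased estimate. The result owes much of its influence to nonlinear rules, as in the SureShrink method of Donoho and Johnstone (1995). For covariance matrices, the corresponding identity (Haff, 1979) is suited to losses that involve $\Sigma^{-1}$. Under the Frobenius loss, integration by parts leaves the unknown $\Sigma$ in the covariance penalty of Efron (2004). Chalvidal, Coeurdoux and Vanden-Eijnden (2026), for example, replace it by a plug-in estimate.

The difficulty disappears for banding and tapering, which are linear in the sample covariance matrix. Yi and Zou (2013) and Li and Zou (2016) derived and analyzed their SURE; see also Xiao and Bunea (2014). Li, Xue and Zou (2018) then showed that SURE-tuned banding combines rate optimality with consistent bandwidth selection. These two properties conflict in regression (Yang, 2005).

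Two questions remain. First, which nonlinear estimators have such a criterion when $p\ge n$? Second, can risk optimality be made exact without losing consistency? The Frobenius minimax rates for bandable matrices are due to Cai, Zhang and Zhou (2010). Later adaptive results, including Cai and Yuan (2012) and, for the operator norm, Huang, Ing and Tsay (2026), also concern rates. To our knowledge, the Frobenius minimax constants were unknown. We answer both questions for Gaussian data, the second under unit variances.

Our proofs draw on several earlier ideas. The operator that we construct is related to coordinate multiplication on weighted Bergman spaces, studied by Bagchi and Misra (1996) and Arazy and Zhang (2003). One ingredient is a Jucys–Murphy element, as used by Zinn-Justin (2010). Our second error bound is a covariance counterpart of Bellec and Zhang (2021). The scalar minimax problems come from Donoho, Liu and MacGibbon (1990) and Donoho and Johnstone (1994). Zhang (2005) obtained exact adaptation in the Gaussian sequence model by blockwise nonlinear rules.

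Section 2 characterizes the estimators that have a SURE and bounds its error. Section 3 gives the application to bandable matrices. Section 4 explains how to evaluate the criterion. The proofs are in the Supplementary Materials at the end.

## 2. SURE Information Criterion for Nonlinear Estimators

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, with $n\ge3$ and $\Sigma$ positive definite. Put $\nu=n-1$, let $S=(s_{ij})$ be the unbiased sample covariance matrix, and let $W=\nu S$. We can write $W=zz^T$, where the $p\times\nu$ matrix $z$ has independent $N_p(0,\Sigma)$ columns.

An *estimator* is a symmetric matrix $\delta(W)$ with $E_\Sigma\|\delta\|_F^2<\infty$ for every $\Sigma$. A *SURE* for $\delta$ is a function of $W$ with mean $E_\Sigma\|\delta-\Sigma\|_F^2$ for every $\Sigma$. Allowing the whole sample would add nothing: after Rao–Blackwellization, completeness forces an unbiased risk estimate to be shift invariant.

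The statistic $U=\{\operatorname{tr}W^2-(\operatorname{tr}W)^2/\nu\}/\{(\nu-1)(\nu+2)\}$ is unbiased for $\operatorname{tr}\Sigma^2$. Hence a SURE exists if and only if some statistic $T(\delta)$ satisfies

$$E_\Sigma T(\delta)=\operatorname{tr}(\Sigma E_\Sigma\delta)\quad\text{for all }\Sigma.\tag{2.1}$$

By completeness, $T(\delta)$ is unique and linear in $\delta$, and

$$\mathrm{SURE}(\delta)=\|\delta\|_F^2-2T(\delta)+U.\tag{2.2}$$

Define the differential operators $\Delta_{ij}=\sum_{a=1}^\nu\partial^2/\partial z_{ia}\partial z_{ja}$. For sets $I,J\subset\{1,\dots,p\}$ of size $n$, let $q_{IJ}(w)=\det(w_{ij})_{i\in I,j\in J}$. Let $c_{ij}^{IJ}(w)$ be the cofactor of $w_{ij}$ in this determinant.

**Theorem 1.** *For any $p$ and any estimator $\delta$, the following are equivalent.*

*(a) $\delta$ has a SURE.*

*(b) For all $I,J$ of size $n$, in the sense of distributions on $\mathbb R^{p\times\nu}$,*

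$$\sum_{i\in I,\,j\in J}c^{IJ}_{ij}(\Delta)\,\delta_{ij}(zz^T)=0.\tag{2.3}$$

*(c) On some nonempty open set of matrices $\Sigma$, the risk of $\delta$ is a uniform limit of means of functions of $W$.*

For $\nu=1$, the system (2.3) would be Saint-Venant's compatibility condition from elasticity. For $p<n$ it is empty. When (2.3) fails, (c) shows that on each open set the maximal absolute bias of a risk estimate has a positive lower bound. We do not quantify that bound.

Call $\delta$ *$m$-local* if it is a finite sum of estimators, each supported on an $m\times m$ or smaller principal submatrix and depending only on that submatrix of $W$. Entrywise thresholding (Bickel and Levina, 2008b; Rothman, Levina and Zhu, 2009) is 2-local, even with thresholds that depend on $s_{ii}$ and $s_{jj}$.

**Corollary 1.** *In every dimension, each $m$-local estimator with $m\le n-1$ has a SURE. If $p\ge n$, some $n$-local polynomial estimator has none.*

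No smoothness is required, so hard thresholding is included. Global decisions behave differently.

**Corollary 2.** *The following estimators have no SURE.*

*(i) For $p\ge n$, the shrinkage estimator $S+\varrho(u)\{p^{-1}(\operatorname{tr}S)I_p-S\}$, where $u=\operatorname{tr}W^2/(\operatorname{tr}W)^2$ and $\varrho$ is bounded and piecewise smooth, with a jump or a corner in $(1/\nu,1)$.*

*(ii) For $n\ge5$ and $p\ge2n$, the banding estimator with its bandwidth selected from $\{1,\dots,p\}$ by the SURE of Li, Xue and Zou (2018).*

We turn to accuracy. With $e(\delta)=T(\delta)-\operatorname{tr}(\Sigma\delta)$, we have

$$\mathrm{SURE}(\delta)=\|\delta-\Sigma\|_F^2-2e(\delta)+(U-\operatorname{tr}\Sigma^2).$$

The last term is common to all estimators, so only $e(\delta)$ matters for tuning. We write $\|\cdot\|$ for the operator norm of a deterministic matrix.

**Theorem 2.** *If $\delta$ has a SURE, then*

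$$E\,e(\delta)^2\le2m\|\Sigma\|^2E\|\delta\|_F^2\tag{2.4}$$

*with $m=\min(p,\nu)$. If $\delta$ is $m$-local with $m\le\nu$, then (2.4) holds with that $m$. If in addition $\delta$ is a $K$-Lipschitz function of $(s_{ij})_{(i,j)\in\Omega}$ in Frobenius norm, then*

$$E\,e(\delta)^2\le\frac{\|\Sigma\|^2}{\nu-m+1}\Big\{2E\|\delta\|_F^2+\frac{4K^2}{\nu}\sum_{(i,j)\in\Omega}\sigma_{ii}\sigma_{jj}\Big\}.\tag{2.5}$$

Minimizing SURE over $M$ estimators gives a loss that exceeds the smallest of their losses by at most $\{8\sum_ke(\delta_k)^2\}^{1/2}$. Suppose, for example, that $p\ge n$, the variances are one, and $\|\Sigma\|$ is bounded. Then choosing among $M$ soft thresholds costs $O(\sqrt M\,p/n)$ in expectation. For comparison, estimating the diagonal costs about $2p/n$.

## 3. Application to Estimating Bandable Covariance Matrices

In this section $p=p_n\ge n$, with no upper limit on $p$. As in Li, Xue and Zou (2018), the variances equal one. Fix $\alpha>0$, $M_1>0$ and $M_0>1$, and let $\mathcal U$ be the set of positive definite $\Sigma$ with unit diagonal and $\|\Sigma\|\le M_0$. Following Bickel and Levina (2008a) and Cai, Zhang and Zhou (2010), consider

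$$\mathcal G_\alpha=\{\Sigma\in\mathcal U:\ |\sigma_{ij}|\le M_1|i-j|^{-\alpha-1}\text{ for all }i\ne j\},$$

$$\mathcal F_\alpha=\Big\{\Sigma\in\mathcal U:\ \max_i\sum_{j:|i-j|>k}|\sigma_{ij}|\le M_1k^{-\alpha}\text{ for all }k\ge1\Big\}.$$

Let $B(\pi)$ be the Bayes risk, under squared error and the prior $\pi$, for estimating $\theta$ from one $N(\theta,1)$ observation. Let $\rho(t)$ be the supremum of $B(\pi)$ over priors on $[-t,t]$. Let $\beta(t)$ be its supremum over compactly supported priors with $\int|\theta|\,d\pi\le t$. Define

$$C(\mathcal G_\alpha)=2\int_0^\infty\rho(x^{-\alpha-1})\,dx,\qquad C(\mathcal F_\alpha)=2\int_0^\infty\beta\Big(\frac\alpha2x^{-\alpha-1}\Big)dx.\tag{3.1}$$

Both integrals are finite, as shown in Section S5.

We now construct an estimator that does not involve $\alpha$, $M_0$ or $M_1$. Put $\ell=\log n$ and $h_0=\lfloor n^{1/3}\rfloor$. The lags $h=|i-j|$ are grouped into blocks. Each of $1,\dots,h_0$ is a *single* block. The *wide* blocks are the sets of integers in

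$$\big(h_0(1+1/\ell)^{r-1},\ h_0(1+1/\ell)^r\big],\qquad1\le r\le\ell^3.$$

Let $\Omega_b$ be the set of pairs $(i,j)$ whose lag is in block $b$.

Enumerate as $\psi_1=0,\psi_2,\dots$ the continuous, compactly supported, piecewise linear functions with rational knots and values. The dictionary $\mathcal D_n$ consists of

- the zero function;
- soft thresholding at each integer level $1\le u\le\ell^2$;
- the maps $x\mapsto x+\psi_r(x)$ with $r\le\ell$ for which the supremum norm and Lipschitz constant of $\psi_r$ are at most $\ell$.

For $\eta\in\mathcal D_n$, let $\delta^{b,\eta}$ have entries $\nu^{-1/2}\eta(\nu^{1/2}s_{ij})$ on $\Omega_b$ and zero elsewhere. It is 2-local, so we may define

$$\hat\eta_b=\arg\min_{\eta\in\mathcal D_n}\big\{\|\delta^{b,\eta}\|_F^2-2T(\delta^{b,\eta})+\mathrm{pen}_b\,1(\eta\ne0)\big\}.\tag{3.2}$$

Here $\mathrm{pen}_b=\ell^4n^{-4/3}p$ for single blocks and $\mathrm{pen}_b=\ell^4p/n$ for wide blocks. Our estimator is

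$$\hat\Sigma=\operatorname{diag}(S)+\sum_b\delta^{b,\hat\eta_b}.$$

Without the penalty, it would minimize SURE over all choices of one rule per block. The estimated bandwidth $\hat k$ is one plus the largest lag in a block with $\hat\eta_b\ne0$, and $\hat k=1$ if there is no such block.

**Theorem 3.** *There is a constant $C$, depending only on $M_0$, such that for all large $n$, all $p\ge n$ and all $\Sigma\in\mathcal U$,*

$$E\|\hat\Sigma-\Sigma\|_F^2\le\Big(1+\frac2\ell\Big)\min_{(\eta_b)}E\Big\|\operatorname{diag}(S)+\sum_b\delta^{b,\eta_b}-\Sigma\Big\|_F^2+C\ell^7\frac pn.$$

**Theorem 4.** *Let $\mathcal C$ be $\mathcal G_\alpha$ or $\mathcal F_\alpha$. As $n\to\infty$ with $p\ge n$,*

$$\inf_{\check\Sigma}\sup_{\Sigma\in\mathcal C}E\|\check\Sigma-\Sigma\|_F^2\ \sim\ \sup_{\Sigma\in\mathcal C}E\|\hat\Sigma-\Sigma\|_F^2\ \sim\ C(\mathcal C)\,M_1^{1/(\alpha+1)}\,p\,n^{-(2\alpha+1)/(2\alpha+2)}.$$

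*The infimum is over all functions of the sample, even if $\mu$ is known.*

Nonlinearity is essential. On $\mathcal G_\alpha$, banding or tapering with any fixed weights has constant at least $2\int_0^\infty(1+x^{2\alpha+2})^{-1}dx$, which is strictly larger than $C(\mathcal G_\alpha)$; see Section S5. On $\mathcal F_\alpha$, Cai, Zhang and Zhou (2010) remark that linear estimators miss even the rate.

**Theorem 5.** *Let $p\ge n$, and let $\Sigma=\Sigma_n\in\mathcal U$ satisfy $\sigma_{ij}=0$ for $|i-j|\ge k_0$, where $1\le k_0\le n^{1/3}$. If*

$$\frac np\sum_{|i-j|=k_0-1}\sigma_{ij}^2\to\infty,$$

*then $P(\hat k=k_0)\to1$.*

Thus one procedure is both exactly minimax and consistent. The signal condition involves only the outermost diagonal, and it lacks the factor $\log n$ required by Li, Xue and Zou (2018). Their conclusion is almost sure, whereas ours is in probability.

## 4. Computational Properties

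For entrywise rules, $T$ is a sum of bivariate terms with an explicit form. Let $p=2$, and let $g(W)$ be a Lipschitz function. Define

$$\bar g(W)=E\{g(W^{1/2}YW^{1/2})\mid W\},$$

where $Y$ has density proportional to $(\det Y)^{(\nu-3)/2}\det(I_2-Y)^{-1/2}$ on $0<Y<I_2$. Then an unbiased estimator of $\sigma_{12}E_\Sigma g$ is

$$\frac{w_{12}}\nu\,\bar g(W)-\frac{\det W}{\nu(\nu-1)}\,\frac{\partial\bar g}{\partial w_{12}}(W).\tag{4.1}$$

To see this, note that the mean of $\bar g$ with $\nu+2$ degrees of freedom equals the mean of $g$ with $\nu$ degrees of freedom. The ratio of the two Wishart densities is $\det W/\{\nu(\nu-1)\det\Sigma\}$. Hence

$$\sigma_{12}E_\Sigma g=-\frac{(\Sigma^{-1})_{12}}{\nu(\nu-1)}E_\Sigma(\bar g\det W).$$

Integration by parts in $w_{12}$ now gives (4.1).

Each term of (3.2) therefore needs only a three-dimensional integral. The dictionary and penalties of Section 3 were chosen for the asymptotic theory, and we make no claim about their finite-sample performance.

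## Supplementary Materials

### S1. An operator on Gaussian chaos

We use the two fundamental theorems of invariant theory for the orthogonal group (Goodman and Wallach, 2009).

- (F1) A polynomial in $z\in\mathbb R^{p\times\nu}$ that is invariant under $z\mapsto zO$, for all $O\in O(\nu)$, is a polynomial in $zz^T$.
- (F2) A polynomial on symmetric $p\times p$ matrices that vanishes at every $zz^T$ belongs to the ideal generated by the minors of order $\nu+1$. This ideal is zero if $p\le\nu$.

In this subsection $z$ has the standard Gaussian law $\gamma$. Norms of functions are $L^2(\gamma)$ norms, with squares summed over components. Put $\partial_{ia}=\partial/\partial z_{ia}$, and let $\partial^*_{ia}=z_{ia}-\partial_{ia}$ be its adjoint.

The Hermite map $f\mapsto f(\partial^*)1$ identifies homogeneous polynomials of degree $d$ with the $d$th Wiener chaos. It takes multiplication by $z_{ia}$ to $\partial_{ia}^*$, and it commutes with $\partial_{ia}$ and with orthogonal transformations.

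Let $\mathcal H_k$ be the $O(\nu)$-invariant part of chaos $2k$. The square-integrable functions of $zz^T$ form the orthogonal sum of the $\mathcal H_k$. For a subspace $V\subset\mathbb R^p$ with projection $P_V$, let $\mathcal H_k(V)$ consist of the elements that depend only on $P_Vz$.

For $u=(u_1,\dots,u_p)$ and $F=(F_1,\dots,F_\nu)$, define

$$(DF)_i=\sum_a\partial_{ia}F_a,\qquad(D^*u)_a=\sum_j\partial^*_{ja}u_j,\qquad\Lambda=DD^*.$$

Then $\Lambda$ is a nonnegative self-adjoint operator on the finite-dimensional space $\mathcal H_k^p$, and

$$(\Lambda u)_i=\nu u_i+\sum_{j,a}\partial^*_{ja}\partial_{ia}u_j.$$

For functions of a symmetric matrix $w$, put $d_{ij}=\partial/\partial w_{ij}$ if $i\ne j$, and $d_{ii}=2\,\partial/\partial w_{ii}$.

**Lemma 1.** *If $p\le\nu$, then $\Lambda\ge\nu-p+1$. Moreover, for $g\in\mathcal H_k^p$ and $F=D^*\Lambda^{-1}g$,*

$$\sum_i\Big\|\sum_a\partial^*_{ia}F_a\Big\|^2\le2\|g\|^2.$$

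*Proof.* By (F1), $u$ is the Hermite image of $f(zz^T)$ for a vector $f$ of homogeneous polynomials. In these terms $\Lambda=\nu+\mathcal J$, where

$$(\mathcal Jf)_i=\sum_{j,l}w_{jl}\,d_{il}f_j.$$

The operator $\mathcal J$ does not involve $\nu$. If $p=1$, it equals $2k$, and the first claim follows.

Let $p\ge2$. An eigenvector of $\Lambda$ gives a polynomial identity $\mathcal Jf=\lambda f$ with $f\ne0$. Write $f=(\det w)^rf_0$, where some component of $f_0$ is not divisible by $\det w$. Since $\sum_lw_{jl}d_{il}\det w=2\cdot1(i=j)\det w$, we have $\mathcal Jf_0=(\lambda-2r)f_0$.

By (F2), $f_0(yy^T)$ is not identically zero for $y\in\mathbb R^{p\times(p-1)}$. Nonnegativity of $\Lambda$ with $p-1$ columns therefore gives $p-1+\lambda-2r\ge0$. Hence $\nu+\lambda\ge\nu-p+1$.

For the second claim, the commutation relations give

$$\sum_i\Big\|\sum_a\partial^*_{ia}F_a\Big\|^2=\|DF\|^2+p\|F\|^2+\sum_{a\ne b}\langle F_a,R_{ba}F_b\rangle,$$

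where $R_{ba}=\sum_i(\partial^*_{ib}\partial_{ia}-\partial^*_{ia}\partial_{ib})$. The operator $R_{ba}$ generates a rotation of two columns, so it annihilates invariant functions. Also $[R_{ba},\partial^*_{jb}]=-\partial^*_{ja}$. Thus $R_{ba}F_b=-F_a$, and the right side equals $\|g\|^2+(p+1-\nu)\|F\|^2$. Finally, $p+1-\nu\le1$ and $\|F\|^2=\langle g,\Lambda^{-1}g\rangle\le\|g\|^2$. ∎

Now let $p$ be arbitrary, and let $\Lambda^+$ be the Moore–Penrose inverse of $\Lambda$. For a $p\times p$ matrix $G$ with entries in $\mathcal H_k$ and columns $G_j$, define

$$\mathcal MG=\sum_{j,a}\partial^*_{ja}(D^*\Lambda^+G_j)_a\ \in\mathcal H_{k+1}.$$

The adjoint is $\mathcal M^*f=\Lambda^+(\Delta_{ij}f)_{i,j}$, with $\Lambda^+$ acting on each column. Let $\mathcal A_k(V)$ be the space of matrices $G=P_VGP_V$ with entries in $\mathcal H_k(V)$.

**Lemma 2.** *We always have $\|\mathcal MG\|^2\le2\min(p,\nu)\|G\|^2$. If $m\le\nu$ and $G$ is in the span of the $\mathcal A_k(V)$ with $\dim V\le m$, then*

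$$\|\mathcal MG\|^2\le\min\Big\{2m,\ \frac{2k+2}{\nu-m+1}\Big\}\|G\|^2.$$

*Proof.* All the operators commute with orthogonal changes of coordinates in $\mathbb R^p$. Taking $V$ to be a coordinate subspace, we see that $\Lambda$ preserves $V\otimes\mathcal H_k(V)$. Likewise, $\mathcal M$ and $\mathcal M^*$ map $\mathcal A_k(V)$ and $\mathcal H_{k+1}(V)$ into each other. On these spaces the operators coincide with their versions in dimension $\dim V$.

If $\dim V\le m\le\nu$, Lemma 1 and the Cauchy–Schwarz inequality give, on $\mathcal A_k(V)$,

$$\|\mathcal MG\|\le\sqrt2\sum_{j\le\dim V}\|G_j\|\le\sqrt{2m}\,\|G\|.$$

So $\mathcal H_{k+1}(V)$ is spanned by eigenvectors of the self-adjoint operator $\mathcal M\mathcal M^*$ with eigenvalues at most $2m$. The same is then true of the span $\mathcal H^{(m)}_{k+1}$ of all these spaces. Whenever $f=\mathcal MG$ lies in this span,

$$\|f\|^2=\langle G,\mathcal M^*f\rangle\le\sqrt{2m}\,\|G\|\,\|f\|.$$

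This proves the bound $2m$.

For the first assertion, it remains to show that $\mathcal H_{k+1}^{(m)}=\mathcal H_{k+1}$ when $m=\min(p,\nu)$. Suppose the Hermite image of a polynomial $f$ is orthogonal to every $\mathcal H_{k+1}(V)$ with $\dim V\le m$. Its conditional expectation given $P_Vz$ is then zero. That conditional expectation is the Hermite image of $f(P_Vz)$, so $f(P_Vz)\equiv0$. Choosing $V$ to be the column space of a given $z$ shows that $f=0$.

For the last bound, Lemma 1 shows that the columns of $G$ lie in a span of eigenvectors of $\Lambda$ with eigenvalues at least $\nu-m+1$. Hence

$$\sum_j\|D^*\Lambda^+G_j\|^2\le\frac{\|G\|^2}{\nu-m+1}.$$

The map $F\mapsto\sum_{j,a}\partial^*_{ja}F_{ja}$ is the adjoint of the gradient on chaos $2k+2$, so its norm is $\sqrt{2k+2}$. ∎

By orthogonality of the chaoses, $\mathcal M$ extends to a bounded operator on all square-integrable matrix functions of $zz^T$.

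**Lemma 3.** *Let $\Sigma=I_p+A$ with $\|A\|<1$ and $\operatorname{rank}A\le\nu$. Then $E_\Sigma\mathcal MG=\operatorname{tr}(A\,E_\Sigma G)$.*

*Proof.* The likelihood ratio $\kappa=dP_\Sigma/d\gamma$ belongs to $L^2(\gamma)$, as do its products with polynomials. We have $\partial\kappa=(I_p-\Sigma^{-1})z\kappa$ and $\partial^*\kappa=\Sigma^{-1}z\kappa$. Therefore $\partial_{ja}\kappa=\sum_lA_{lj}\partial^*_{la}\kappa$.

Applying $D$ gives $\Lambda(A\kappa)=(\Delta_{ij}\kappa)_{i,j}$. The components $\kappa_k\in\mathcal H_k$ thus satisfy $\Lambda(A\kappa_k)=(\Delta_{ij}\kappa_{k+1})_{i,j}$.

Let $V$ be the range of $A$. Then $A\kappa_k\in\mathcal A_k(V)$, where $\Lambda$ is invertible by Lemma 1. Hence $\mathcal M^*\kappa=A\kappa$ and $\langle\mathcal MG,\kappa\rangle=\langle G,A\kappa\rangle$. ∎

For any base point $\Sigma_0$, regard $G=\Sigma_0^{1/2}\delta\Sigma_0^{1/2}$ as a function of $y=\Sigma_0^{-1/2}z$, and set

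$$T_{\Sigma_0}=\operatorname{tr}(\Sigma_0\delta)+\mathcal MG.\tag{S.1}$$

By Lemma 3, $T_{\Sigma_0}$ satisfies the identity in (2.1) whenever $0<\Sigma<2\Sigma_0$ and $\operatorname{rank}(\Sigma-\Sigma_0)\le\nu$.

### S2. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $f_\Sigma$ be the density of $z$, and let $d_{ij}$ act on $\Sigma$. The heat equation gives $d_{ij}f_\Sigma=\Delta_{ij}f_\Sigma$. Also $q_{IJ}(\Delta)=0$, because its symbol is a minor of order $\nu+1$ of a matrix of rank at most $\nu$. So for every statistic $g$ that is integrable on an open set of matrices $\Sigma$,

$$q_{IJ}(d)\,E_\Sigma g=0\tag{S.2}$$

on that set.

Put $\varphi(\Sigma)=\operatorname{tr}(\Sigma E_\Sigma\delta)$, a real analytic function. We show that each of (a), (b) and (c) is equivalent to

$$q_{IJ}(d)\varphi=0\quad\text{for all }I,J.\tag{S.3}$$

*Conditions (a) and (c).* Clearly (a) implies (c). Under (c), $\varphi$ is a uniform limit of solutions of (S.2) on an open set. So (S.3) holds there in the sense of distributions, and hence everywhere by analyticity.

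Now assume (S.3), and fix $\Sigma_0$. The function

$$r(A)=\varphi(\Sigma_0+A)-E_{\Sigma_0+A}T_{\Sigma_0}$$

is analytic on the convex set $0<\Sigma_0+A<2\Sigma_0$. It is annihilated by every $q_{IJ}(d)$, and it vanishes when $\operatorname{rank}A\le\nu$. Each homogeneous term $r_k$ of its Taylor series at zero has both properties.

By (F2), $r_k$ lies in the ideal generated by the $q_{IJ}$. Hence $r_k(d)r_k=0$. But $r_k(d)r_k$ is a sum of the squared coefficients of $r_k$ with positive weights. So $r=0$, and $T_{\Sigma_0}$ is unbiased for $\varphi$ on all of $\{0<\Sigma<2\Sigma_0\}$.

Any two such sets have an open intersection. By completeness, the statistics $T_{\Sigma_0}$ agree almost everywhere for any two base points. Their common value satisfies (2.1), which proves (a).

*Condition (b).* Let $\mathcal S$ be the left side of (2.3). Leibniz's rule and (S.2) give

$$q_{IJ}(d)\varphi=2\sum_{i\in I,j\in J}c^{IJ}_{ij}(d)E_\Sigma\delta_{ij}=2\sum_{i\in I,j\in J}\int\delta_{ij}\,c_{ij}^{IJ}(\Delta)f_\Sigma\,dz=2\langle\mathcal S,f_\Sigma\rangle.$$

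If $\mathcal S=0$, approximating $f_\Sigma$ by smooth cutoffs gives (S.3).

Conversely, suppose $\langle\mathcal S,f_\Sigma\rangle=0$ for every $\Sigma$. Differentiating in $\Sigma^{-1}$ at $I_p$ shows that the tempered distribution $f_{I_p}\mathcal S$ annihilates all polynomials in $zz^T$. This distribution is $O(\nu)$-invariant, so by averaging and (F1) it annihilates all polynomials. Its Fourier transform is entire, because $\delta f_{I_p}e^{C|z|}$ is integrable for every $C$. All its Taylor coefficients vanish, so $\mathcal S=0$. ∎

**Proof of Theorem 2.** The preceding proof shows that $T(\delta)$ is given by (S.1) at every base point. Taking $\Sigma_0=\Sigma$ gives $e(\delta)=\mathcal MG$, where $\|G\|_F\le\|\Sigma\|\,\|\delta\|_F$.

A summand of $\delta$ associated with an index set $I$ contributes chaos components in $\mathcal A_k(V)$, where $V=\Sigma^{1/2}\operatorname{span}\{e_i:i\in I\}$. Summing Lemma 2 over $k$ proves (2.4) in both cases.

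For $m$-local $\delta$, it also gives

$$E\,e(\delta)^2\le\frac{2E\|G\|_F^2+E|\nabla_yG|^2}{\nu-m+1},$$

since $\sum_k2k\|G_k\|^2=E|\nabla_yG|^2$ for the chaos components $G_k$. Now

$$|\nabla_yG|^2\le\|\Sigma\|^2K^2\sum_{(i,j)\in\Omega}|\nabla_ys_{ij}|^2,\qquad E|\nabla_ys_{ij}|^2=\frac{2(\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2)}\nu\le\frac{4\sigma_{ii}\sigma_{jj}}\nu.$$

This proves (2.5). ∎

### S3. Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Apply Theorem 1 to each summand in its own dimension, where (2.3) is empty, and add the resulting statistics.

For the second claim, let $|I|=n$, and let $\delta$ be the adjugate of $W_{I,I}$, padded with zeros. A minor of order $\nu$ of $W$ has mean $\nu!$ times the corresponding minor of $\Sigma$. Hence $\varphi=n!\,q_{II}$. Since $q_{II}(d)q_{II}>0$, condition (S.3) fails. ∎

**Proof of Corollary 2.** We first derive a necessary condition. Suppose that near $z_0$,

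$$\delta=\delta_0+\delta_1\phi^r1(\phi>0),\qquad r\in\{0,1\}.$$

Here $\delta_0,\delta_1,\phi$ are smooth, $\phi(z_0)=0$, and the $p\times\nu$ matrix $\xi=\nabla\phi(z_0)$ has rank $\nu$. We claim that if $\delta$ has a SURE, then

$$v^T\delta_1(z_0)v=0\quad\text{whenever }\xi^Tv=0.\tag{S.4}$$

Use $\phi$ as a local coordinate. The most singular term in (2.3) is the derivative of order $2\nu-r-1$ of the Dirac mass in $\phi$. Its coefficient at $z_0$ is

$$\sum_{i,j}c^{IJ}_{ij}(\xi\xi^T)\delta_{1,ij}(z_0),$$

and this must vanish. Thus every minor of order $n$ of $\xi\xi^T+t\delta_1(z_0)$ is $O(t^2)$.

By the Cauchy–Binet formula, $\det[\Xi^T\{\xi\xi^T+t\delta_1(z_0)\}\Xi]=O(t^2)$ for $\Xi=(\xi,v)$. The coefficient of $t$ is $\det(\xi^T\xi)^2\,v^T\delta_1(z_0)v$. This proves (S.4).

(i) Let the jump or corner be at $c$, and take $\phi=u-c$. Choose $z_0$ so that the nonzero eigenvalues of $W$ are $x,1,\dots,1$, with $x>1$ and $u=c$. Then $\xi$ is proportional to $(W-c\operatorname{tr}W\,I_p)z_0$.

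Since $1<c\operatorname{tr}W<x$, the matrices $\xi$ and $z_0$ have the same column space. A unit vector $v$ orthogonal to it exists because $p>\nu$. For this vector, $v^T\delta_1v$ is a nonzero multiple of $\operatorname{tr}S$, contradicting (S.4).

(ii) By the formula of Li, Xue and Zou (2018), the selected bandwidth minimizes $\sum_{1\le h<\tau}\phi_h$ over $\tau$, where

$$\phi_h=\sum_i\big(c\,w_{ii}w_{i+h,i+h}-w_{i,i+h}^2\big),\qquad c=\frac{2n}{n^2-n+2}\in(0,1).$$

Let the first two rows of $z_0$ be unit vectors with inner product $t$. Let the other rows be $\varepsilon v_3,\dots,\varepsilon v_p$. Choose the unit vectors $v_i$ to span the orthogonal complement of the first two rows, with $0<v_i^Tv_{i+1}<c/2$. This is possible because the complement has dimension $\nu-2\ge2$.

For small $\varepsilon$ and $h\ge2$, we have $\phi_h\ge c\varepsilon^2-O(\varepsilon^4)>0$. We can choose $t$ with $t^2=c+O(\varepsilon^2)$ so that $\phi_1=0$. Near $z_0$ the estimator then switches between bandwidths one and two according to the sign of $\phi_1$.

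We have $\nabla\phi_1=2\Gamma z_0$, where $\Gamma$ is tridiagonal with

$$\Gamma_{ii}=c(w_{i-1,i-1}+w_{i+1,i+1}),\qquad\Gamma_{i,i+1}=-w_{i,i+1}.$$

Terms with an index out of range are omitted. Since $w_{23}=0$, the matrix $\Gamma$ has two diagonal blocks. The first has determinant tending to $c^2-c\ne0$, and the second is strictly diagonally dominant. Hence $\nabla\phi_1$ has rank $\nu$.

The jump is proportional to the part of $W$ at lag one, which has rank at least $2+(p-3)>2\nu$. But a symmetric matrix that satisfies (S.4) has rank at most $2\nu$. ∎

### S4. Proofs of Theorems 3 and 5

Let $\Sigma^b$ be the restriction of $\Sigma$ to $\Omega_b$. Put

$$L_\eta=\|\delta^{b,\eta}-\Sigma^b\|_F^2,\qquad e_\eta=e(\delta^{b,\eta}-\Sigma^b),$$

treating $\Sigma^b$ as a constant 2-local estimator. Then $Ee_\eta=0$. Apart from the penalty, the criterion (3.2) equals $L_\eta-2e_\eta$ plus a term that does not depend on $\eta$.

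There are at most $2\ell^2$ nonzero rules. Each is $(1+\ell)$-Lipschitz and satisfies $|\eta(x)-x|\le\ell^2$. Hence $EL_\eta\le C\ell^4|\Omega_b|/n$ for these rules, and (2.5) gives

$$v_b^2:=\sum_{\eta\ne0}Ee_\eta^2\le\frac{C\ell^6|\Omega_b|}{n^2},\qquad Ee_0^2\le\frac{CL_0}n.\tag{S.5}$$

Here $L_0=\|\Sigma^b\|_F^2$ is not random.

**Proof of Theorem 3.** For any fixed $\eta$, the definition of $\hat\eta=\hat\eta_b$ gives

$$EL_{\hat\eta}\le EL_\eta+\mathrm{pen}_b+2v_b+2E\{|e_0|1(\hat\eta=0)\}.$$

If $L_0=0$, then $e_0=0$. Otherwise $2|e_0|\le L_0/\ell+\ell e_0^2/L_0$. In either case,

$$(1-1/\ell)EL_{\hat\eta}\le EL_\eta+\mathrm{pen}_b+2v_b+C\ell/n.$$

There are at most $n^{1/3}$ single blocks, each with $|\Omega_b|\le2p$. There are at most $\ell^3$ wide blocks, with at most $p^2$ entries in total. Hence

$$\sum_b\mathrm{pen}_b\le\frac{2\ell^7p}n,\qquad\sum_bv_b\le\frac{C\ell^3(n^{1/3}\sqrt p+\ell^{3/2}p)}n.$$

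Summing over the blocks proves the theorem. ∎

**Proof of Theorem 5.** If $\Sigma^b=0$, choosing a rule $\eta\ne0$ requires $2e_\eta\ge\mathrm{pen}_b$. By Chebyshev's inequality and (S.5), the probability that this happens in some block is at most

$$\sum_b\frac{4v_b^2}{\mathrm{pen}_b^2}\le\frac{Cn}{\ell^2p}+\frac C{\ell^2}\to0.$$

Thus $P(\hat k\le k_0)\to1$, which settles the case $k_0=1$.

Otherwise, let $b$ be the single block at lag $k_0-1$, so that $nL_0/p\to\infty$. For the identity rule, $EL_{\rm id}\le4p/\nu=o(L_0)$. By (2.5), $Ee_{\rm id}^2\le Cp/n^2=o(L_0^2)$. Also $Ee_0^2=o(L_0^2)$ and $\mathrm{pen}_b=o(L_0)$. So the identity rule beats the zero rule with probability tending to one. ∎

### S5. Proof of Theorem 4

Put

$$k_n=(M_1\sqrt\nu)^{1/(\alpha+1)},\qquad\theta_{ij}=\sqrt\nu\,\sigma_{ij}.$$

Note that $k_n\to\infty$ and $k_n=o(\sqrt n)$. We measure risk in units of $pk_n/\nu$, in which the claimed limit is $C(\mathcal C)$. The decay conditions become

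$$\mathcal G_\alpha:\ |\theta_{ij}|\le\Big(\frac{|i-j|}{k_n}\Big)^{-\alpha-1},\qquad\mathcal F_\alpha:\ \sum_{j:|i-j|>k}|\theta_{ij}|\le k_n\Big(\frac k{k_n}\Big)^{-\alpha}.\tag{S.6}$$

**Scalar bounds.** Let $\zeta=\sqrt\nu(s_{ij}-\sigma_{ij})$ for $i\ne j$. Its law depends only on $n$ and $\theta=\theta_{ij}$. It satisfies $E\zeta^2\le2$ and $Ee^{c|\zeta|}\le C$ for absolute constants $c,C>0$. It converges in law to $N(0,1)$, uniformly for bounded $\theta$. Write

$$r_n(\eta,\theta)=E\{\eta(\theta+\zeta)-\theta\}^2,$$

and write $r(\eta,\theta)$ for the same risk with standard normal noise.

Soft thresholding at level $u$ has absolute error at most $\min(|\theta|,2u)+(|\zeta|-u)_+$. After decreasing $c$ if necessary, this gives

$$r_n(\eta,\theta)\le4u|\theta|+Ce^{-cu},\tag{S.7}$$

and the same bound holds for $r$. Therefore $\beta(t)\le Ct\log(1/t)$ for small $t$. Since $\rho\le\beta\le1$, the integrals (3.1) are finite. Both functions are nondecreasing. Also $\beta(0)=0$, and $\beta$ is concave because $B$ is concave.

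**Lemma 4.** *Fix $t,\varepsilon>0$, and let $\lambda$ be the right derivative of $\beta$ at $t$. There are fixed rules $\eta,\eta'$ that, for all large $n$, belong to $\mathcal D_n$ and satisfy*

$$r_n(\eta,\theta)\le\rho(t)+\varepsilon\quad\text{for }|\theta|\le t,$$

$$r_n(\eta',\theta)\le\beta(t)+\lambda(|\theta|-t)+\varepsilon(1+|\theta|)\quad\text{for all }\theta.$$

*Proof.* Choose $L$ so that $E\{Z^21(|Z|>L)\}<\varepsilon/3$ for $Z\sim N(0,1)$. Put $K=(L+3)^2/\varepsilon$.

By weak compactness, some prior $\pi$ on $[-K,K]$ maximizes $B(\pi)-\lambda\int|\theta|\,d\pi$. By concavity of $\beta$, the maximum is at most $\beta(t)-\lambda t$. Its Bayes rule $\eta_0$ is continuous and satisfies

$$r(\eta_0,\theta)\le\beta(t)-\lambda t+\lambda|\theta|\qquad(|\theta|\le K).$$

Indeed, maximality of $\pi$ gives this inequality, at a given $\theta$, for the Bayes rule of the mixture that adds mass $s$ at $\theta$. Those rules converge boundedly to $\eta_0$ as $s\to0$.

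Project $\eta_0(x)$ onto $[x-L,x+L]$. This increases the squared error by at most $Z^21(|Z|>L)$. The resulting rule is $x+\psi(x)$, with $\psi$ continuous and $|\psi|\le L$.

Approximate $\psi$ locally uniformly by functions $\psi_r$ bounded by $L+1$. For a suitable fixed $r$, the rule $\eta'(x)=x+\psi_r(x)$ has Gaussian risk within $\varepsilon/3$ of the projected rule on $[-K,K]$. Also $r_n(\eta',\cdot)\to r(\eta',\cdot)$ uniformly there, by the central limit theorem and uniform integrability.

For $|\theta|>K$, we have $r_n(\eta',\theta)\le(L+3)^2\le\varepsilon|\theta|$, while $\beta(t)-\lambda t\ge0$. This proves the second bound. The first follows in the same way from a prior maximizing $B$ on $[-t,t]$. ∎

**Upper bound.** The diagonal and the remainder in Theorem 3 are $o(pk_n/\nu)$. It therefore suffices to exhibit suitable fixed rules.

Fix a large integer $N$, and put $x_j=j/N$ for $0\le j\le N^2$. We cut the lags at the points $x_jk_n$ and at the further points given below. Each cut is moved up to the next block endpoint. This changes it by a factor $1+o(1)$, uniformly, and keeps the bounds from (S.6) valid.

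*Near lags.* Up to $x_1k_n$, use the identity rule. The cost is at most $4/N+o(1)$.

*Far lags.* The class $\mathcal G_\alpha$ is contained in $\mathcal F_\alpha$ with $M_1$ replaced by $2M_1/\alpha$, so we treat the two together. Beyond lag $n^{1/\alpha}$, use the zero rule. Its unnormalized risk is $O(p/n^2)$.

Below that lag, on $(2^rNk_n,2^{r+1}Nk_n]$ for $r\ge0$, use soft thresholding at level

$$u_r=\lceil(2/c)\log(2^rN)\rceil.$$

These levels are $O(\ell)$, so they belong to $\mathcal D_n$ for large $n$. By (S.6) and (S.7), the cost is at most

$$C\sum_{r\ge0}\big\{u_r(2^rN)^{-\alpha}+(2^rN)^{-1}\big\},$$

which tends to zero as $N\to\infty$.

*Middle lags.* For $2\le j\le N^2$, the interval $(x_{j-1}k_n,x_jk_n]$ contains at most $\{2/N+o(1)\}pk_n$ entries.

For $\mathcal G_\alpha$, use the first rule of Lemma 4 with $t=x_{j-1}^{-\alpha-1}$. By monotonicity of $\rho$, the total cost is at most $C(\mathcal G_\alpha)+2N\varepsilon+o(1)$.

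For $\mathcal F_\alpha$, define $t_j$ by

$$2t_j/N=x_{j-1}^{-\alpha}-x_j^{-\alpha}.$$

Thus $t_j$ is the average of $\alpha x^{-\alpha-1}/2$ over $(x_{j-1},x_j]$. Use the second rule of Lemma 4 with $t=t_j$, and call its slope $\lambda_j$. The $\lambda_j$ are nonnegative and nondecreasing.

Let $m_j$ be the sum of $|\theta|$ over the entries of interval $j$, divided by $pk_n$. By (S.6), $\sum_{i\ge j}m_i\le x_{j-1}^{-\alpha}$. Summation by parts gives

$$\sum_j\lambda_jm_j\le\frac2N\sum_j\lambda_jt_j+\lambda_{N^2}N^{-\alpha}.$$

Since $\beta(t_j)-\lambda_jt_j\ge0$, the total cost is at most

$$\frac2N\sum_j\beta(t_j)+\lambda_{N^2}N^{-\alpha}+\varepsilon(2N+N^\alpha)+o(1).$$

The first term is at most $C(\mathcal F_\alpha)$, by monotonicity. Also $\lambda_{N^2}\le\beta(t_{N^2})/t_{N^2}=O(\log N)$.

All these bounds are uniform over the class. Letting $n\to\infty$, then $\varepsilon\to0$, and then $N\to\infty$ proves the upper bound.

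**Lower bound.** Suppose $\mu=0$ is known. Divide the coordinates into consecutive groups of size $P=\lfloor n^{2/3}\rfloor$, leaving fewer than $P$ independent coordinates over. We take $\Sigma$ block diagonal, with independent priors on the groups. Bayes risks then add, and $P\lfloor p/P\rfloor\sim p$. So it suffices to treat one group.

Within a group, let the entries above the diagonal be independent. At lags in $(x_{j-1}k_n,x_jk_n]$, for $1\le j\le N^2$, give the scaled entries $\theta$ a compactly supported prior $\pi_j$. Set all entries at larger lags to zero.

- For $\mathcal G_\alpha$, let $\pi_j$ attain $\rho(x_j^{-\alpha-1})$.
- For $\mathcal F_\alpha$, let $\int|\theta|\,d\pi_j\le(1-1/N)\alpha x_j^{-\alpha-1}/2$ and $B(\pi_j)\ge(1-2/N)\beta(\alpha x_j^{-\alpha-1}/2)$. Concavity of $\beta$ makes this possible.

The priors do not depend on $n$, and they are supported in a common interval $[-K,K]$. Thus

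$$\|\Sigma-I_P\|\le2NKk_n/\sqrt\nu\to0,$$

so the eigenvalue conditions hold for large $n$. The first prior is supported in $\mathcal G_\alpha$.

For the second prior, each row sum in (S.6) has mean at most $1-1/N$ times its permitted value. For $k\le Nk_n$ this leaves a margin of at least $k_nN^{-\alpha-1}$, and for larger $k$ the sum is zero. Each sum has $O(k_n)$ independent bounded terms. By Hoeffding's inequality and a union bound, the prior probability of leaving $\mathcal F_\alpha$ is at most $CPk_ne^{-c'k_n}$, for some $c'>0$.

Estimates can be clipped to $[-1,1]$ entrywise, so the loss is at most $4P^2$. Conditioning the prior on $\mathcal F_\alpha$ therefore lowers the Bayes risk by at most $o(1/n)$. We may work with the unconditioned prior.

Consider one entry $(i,l)$ with prior $\pi_j$, and reveal all the other entries above the diagonal. The remaining model is

$$\Sigma_*+\theta\nu^{-1/2}(e_ie_l^T+e_le_i^T),$$

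where $\Sigma_*$ is known and $\|\Sigma_*-I_P\|\to0$ uniformly. After whitening by $\Sigma_*$, the perturbation has two nonzero eigenvalues $\theta b_\pm/\sqrt\nu$, where $b_\pm\to\pm1$ uniformly. A sufficient statistic is a pair of independent variables distributed as

$$(1+\theta b_\pm/\sqrt\nu)\chi^2_n.$$

Subtract $n$ and divide by $\sqrt{2n}$. Standardized chi-square densities converge in $L^1$ to the normal density. Hence this pair is within $o(1)$ in total variation of

$$N(\theta/\sqrt2,1)\otimes N(-\theta/\sqrt2,1),$$

uniformly in $|\theta|\le K$ and in the revealed entries. The last experiment is equivalent to observing $N(\theta,1)$. We may clip estimates of $\theta$ to $[-K,K]$, which makes the loss bounded. The Bayes risk for $\sigma_{il}$ is thus at least $\{B(\pi_j)-o(1)\}/\nu$.

Interval $j$ contains $\{2/N+o(1)\}Pk_n$ entries of the group. The normalized minimax risk therefore has lower limit at least

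$$\frac2N\sum_{j=1}^{N^2}B(\pi_j).$$

As $N\to\infty$, monotonicity and integrability show that the lower limit of this sum is at least $C(\mathcal C)$. ∎

**The comparison with fixed weights.** Take $\sigma_{ij}=M_1|i-j|^{-\alpha-1}$ for $|i-j|\ge k_n/N$, and set the other off-diagonal entries to zero. This matrix is in $\mathcal G_\alpha$ for large $n$. For any fixed weight $\omega_{ij}$,

$$\nu E(\omega_{ij}s_{ij}-\sigma_{ij})^2\ge\frac{\theta_{ij}^2}{1+\theta_{ij}^2}.$$

Summing and letting $n\to\infty$ and then $N\to\infty$ gives the constant stated after Theorem 4. Finally, $\rho(t)<t^2/(1+t^2)$ for $t>0$, because truncation to $[-t,t]$ strictly improves the minimax linear rule.
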